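# Convergence Rate Analysis of LION Beyond the $\ell_1$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LION optimizer converges at the rate $\mathcal O(\sqrt d\,K^{-1/4})$ in the gradient $\ell_1$ norm, where $d$ is the dimension and $K$ is the number of iterations. This agrees with the dimension-free $\ell_2$ rate of SGD when the gradient $\ell_1/\ell_2$ ratio is of order $\sqrt d$, as Dong, Li and Lin observed experimentally. We determine the rate when nothing is assumed about this ratio. With the standard initialization, the worst-case rate of optimally tuned LION is $\Theta(\sqrt d\,K^{-1/4})$ in every $\ell_p$ norm, even when the noise has independent coordinates. Thus LION can need $d^2$ times as many samples as SGD to reach a given $\ell_2$ accuracy. Under the same noise assumption, a random perturbation of the initial state of relative size $K^{-2}$ changes the exponent. The exact rate becomes $\Theta(d^{3/8}K^{-1/4})$ in the $\ell_2$ norm and $\Theta(d^{\max\{1/(2p),\,3/8\}}K^{-1/4})$ in the $\ell_p$ norm. The $d^{3/8}$ upper bound also holds for the KKT residual of the box-constrained problem. The proof uses the fact that LION with equal momenta contracts volume slowly, so its state carries little information about the newest sample.

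## 1 Introduction

Sign-based optimizers are widely used to train large networks. A prominent example is LION [2], which moves each coordinate by the sign of a momentum variable and applies decoupled weight decay. Since the models are large, the dependence of its convergence rate on the dimension $d$ matters.

Dong, Li and Lin [1] proved the rate $\mathcal O(\sqrt d\,K^{-1/4})$ for LION in the gradient $\ell_1$ norm. The rate of SGD, and the lower bound showing that it is optimal, are stated in the $\ell_2$ norm and contain no $d$. The two measures are linked by the ratio
$$
r=\frac{\|\nabla f(\theta)\|_1}{\|\nabla f(\theta)\|_2}\in[1,\sqrt d].
$$
In [1] this ratio is measured on vision and language tasks and found to be of order $\sqrt d$. On such tasks the two rates agree.

This leaves a mathematical question. *What is the rate of LION in the $\ell_2$ norm when the ratio is not assumed to be large?* The known results allow any power of $d$ between $0$ and $1/2$. LION might keep its own gradients dense, or the $\ell_1$ bound might be loose whenever they are sparse.

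In this paper we answer the question for every $\ell_p$ norm. The table gives the factor multiplying $K^{-1/4}$ under the best constant hyperparameters.

| Method | $\ell_1$ | $\ell_p$, $1<p<4/3$ | $\ell_2$ |
|---|---|---|---|
| SGD (known upper bound) | $d^{1/2}$ | $d^{1/p-1/2}$ | $1$ |
| LION, standard initialization (tight) | $d^{1/2}$ | $d^{1/2}$ | $d^{1/2}$ |
| LION, perturbed initialization (tight) | $d^{1/2}$ | $d^{1/(2p)}$ | $d^{3/8}$ |

The last two rows concern the same update rule and the same class of problems.

**Paper organization.** Section 2 gives the background and our contributions. Section 3 states the upper bounds, and Section 4 the matching lower bounds. Section 5 concludes. All proofs are in Appendix A.

## 2 Background

We consider the problem $\min_{\theta\in\mathbb R^d}f(\theta)$ and its constrained version
$$
\min f(\theta)\quad\text{s.t.}\quad\lambda\|\theta\|_\infty\le1 .\tag{1}
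$$
As in [4], the gradient is available through a measurable oracle $G(\theta,\zeta)$, called with i.i.d. samples $\zeta^1,\zeta^2,\dots$

### 2.1 Notations

Superscripts on vectors index iterations and subscripts index coordinates. We write $\|\cdot\|$ for the Euclidean norm and set $\operatorname{sign}(0)=0$. The positive numbers $L,\Delta,\sigma$ bound the smoothness, the initial gap and the noise. Put
$$
\epsilon_\star=\Big(\frac{\sigma^2L\Delta}{K}\Big)^{1/4},\qquad
\kappa_p=\max\Big\{\frac1{2p},\frac38\Big\},\qquad
\epsilon_p=d^{\kappa_p}\epsilon_\star\qquad(1\le p\le\infty).
$$
Differential entropy and mutual information, in nats, are $h$ and $I$. The letters $c,C,c_0,c_1,\dots$ denote absolute constants.

### 2.2 Related Work

For large $K$, SGD attains the rate $\mathcal O(\epsilon_\star)$ in the $\ell_2$ norm [3], and this is optimal in high dimension [4].

Chen et al. [5] identified (1) as the problem solved by LION and found a Lyapunov function for it. Our energy inequality is a form of theirs. Dong et al. [1] proved the $\ell_1$ rate $\mathcal O(\sqrt d\,\epsilon_\star)$. Later work treats variance reduction and distributed training [6], the Frank–Wolfe interpretation [7] and heavy-tailed noise [8].

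To our knowledge, the best $\ell_2$ guarantee for unmodified LION under finite variance is the one obtained from $\|\cdot\|_2\le\|\cdot\|_1$. Smaller powers of $d$ are available for signSGD under symmetric unimodal noise [9], and for unbiased randomized signs under bounded gradients [10].

For lower bounds, Jiang et al. [11] treat SGD in the $\ell_1$ norm. Xie et al. [12] and Tao et al. [13, 14] treat sign methods under $\ell_\infty$-smoothness, and [14] is tight for signSGD with momentum at every constant tuning. These results concern the $\ell_1$ norm and do not determine the $\ell_2$ rate.

Our proofs draw on several earlier ideas. Skewed noise that drives a sign method uphill appears in [15], and two-point noise is used in [12, 13, 14]. Oscillating gradients that cancel in the momentum buffer are used in [14]. Bounding a bias by mutual information is due to Russo and Zou [16] and Xu and Raginsky [17], with a componentwise version in [18]. Our first hard instance is modeled on Feynman's ratchet and pawl [19].

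### 2.3 Contributions

We show that the factor $\sqrt d$ of [1] is necessary even in the $\ell_\infty$ norm, for every learning rate and every pair of momenta. More generally, the $\ell_1$ bound of [1] is attained at every order of magnitude of $r$.

We then go below this barrier. With a tiny random perturbation of the initial state and a longer momentum memory, the $\ell_2$ sample complexity falls from order $d^2\epsilon^{-4}$ to order $d^{3/2}\epsilon^{-4}$. We prove that this is tight, and find the exact exponent in every $\ell_p$ norm. It agrees with the exponent of SGD only at $p=1$.

## 3 Convergence Rate Analysis

**Algorithm 1 (LION [2]).** Given $\eta>0$, $\lambda\ge0$ and $\beta_1,\beta_2\in[0,1)$, repeat for $k=1,\dots,K$:
$$
\begin{aligned}
g^k&=G(\theta^k,\zeta^k),&c^k&=\beta_1m^{k-1}+(1-\beta_1)g^k,\\
\theta^{k+1}&=\theta^k-\eta\big(\operatorname{sign}(c^k)+\lambda\theta^k\big),&m^k&=\beta_2m^{k-1}+(1-\beta_2)g^k.
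\end{aligned}
$$
For a point $\bar\theta$ and a level $\rho\in[0,1]$, we initialize
$$
\theta^1=\bar\theta+\rho\sqrt{\frac{\Delta}{Ld}}\;\chi_1,\qquad m^0=g^1+\frac{\rho\sigma}{\sqrt d}\,\chi_2 .
$$
Here $\chi_1,\chi_2$ are uniform on $[-1,1]^d$, independent of each other and of the samples. The case $\rho=0$ is the initialization of [1]. We write $a=1-\beta_1$, $\alpha=1-\beta_2$, $\xi(\theta,\zeta)=G(\theta,\zeta)-\nabla f(\theta)$ and $\xi^k=\xi(\theta^k,\zeta^k)$.

**Assumption 1** (Smoothness and gap). $\nabla f$ is $L$-Lipschitz, and $f(\bar\theta)-\inf_{\mathbb R^d}f\le\Delta$.

**Assumption 2** (Unbiasedness). $\mathbb E\,\xi(\theta,\zeta)=0$ for every $\theta$.

**Assumption 3** (Finite variance). $\mathbb E\|\xi(\theta,\zeta)\|^2\le\sigma^2$ for every $\theta$.

**Assumption 4** (Noise structure). At least one of the following holds.

- (a) The sample $\zeta=(\zeta_1,\dots,\zeta_d)$ has independent components, and $\xi_i$ depends only on $(\theta,\zeta_i)$.
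- (b) $\mathbb E\exp\langle v,\xi(\theta,\zeta)\rangle\le\exp(\sigma^2\|v\|^2/(2d))$ for all $\theta$ and $v$.

Condition (a) allows noise that is skewed, discrete, state dependent and unevenly distributed over the coordinates. Condition (b) allows correlations. All our lower bounds satisfy (a).

### 3.1 Constrained Case

For $\lambda\|\theta\|_\infty\le1$, define the vector $R(\theta,v)$ by
$$
R_i(\theta,v)=|v_i|+\lambda\theta_iv_i\ge0 .
$$
A feasible $\theta$ is a KKT point of (1) exactly when $R(\theta,\nabla f(\theta))=0$. The quantity bounded in [1] is the $\ell_1$ norm of this vector. We bound its $\ell_2$ norm.

Our upper bounds assume that $\beta_1=\beta_2$, that $\rho>0$, that $\lambda\|\theta^1\|_\infty\le1$ surely, and that
$$
\eta\lambda\le\alpha\le\tfrac12,\qquad L\eta\sqrt d\le\min\{\sigma,\sqrt{L\Delta}\},\qquad\alpha K\ge\log(6K/\rho).\tag{2}
$$
We call these the *standing conditions*. The key lemma says that the update direction is almost uncorrelated with the newest noise, whether or not the momentum tracks the gradient.

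**Lemma 1.** *Under Assumptions 1–4 and the standing conditions,*
$$
\frac1K\sum_{k=2}^K\mathbb E\langle\xi^k,\operatorname{sign}(m^k)\rangle\le\sigma\sqrt{10\alpha d}.
$$

**Theorem 2.** *Under Assumptions 1–4 and the standing conditions, let*
$$
M=\frac{\Delta}{\eta K}+L\eta d+\sigma\sqrt{\alpha d}+\frac{\sqrt d\,(\sigma+\sqrt{L\Delta})}{\alpha K}.
$$
*Then*
$$
\text{(i)}\ \ \frac1K\sum_{k=1}^K\mathbb E\|R(\theta^k,m^k)\|_1\le12M,\qquad
\text{(ii)}\ \ \frac1K\sum_{k=1}^K\mathbb E\|R(\theta^k,\nabla f(\theta^k))\|\le16M+\frac{4L\eta\sqrt d}{\alpha}.
$$

In [1] the lag of the momentum behind the gradient costs $L\eta d/\alpha$. Part (i) has no such term. The lag enters only in (ii), where it is measured in the $\ell_2$ norm and is smaller by a factor $\sqrt d$. To balance the terms, take
$$
\alpha=\frac{\epsilon_p^2}{\sigma^2d},\qquad\eta=\frac{\Delta}{\epsilon_pK},\tag{3}
$$
and suppose that
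$$
K\ge16\,d^{4\kappa_p}\max\Big\{\frac{L\Delta}{\sigma^2},\frac{\sigma^6}{(L\Delta)^3}\Big\}.\tag{4}
$$

**Corollary 3.** *Let Assumptions 1–4, (3) and (4) hold with $p=2$ and $\beta_1=\beta_2$. Suppose that $\lambda\|\theta^1\|_\infty\le1$ surely, $\lambda\epsilon_2\le L\sqrt d$ and $\rho\ge6Ke^{-\alpha K}$. Then*
$$
\frac1K\sum_{k=1}^K\mathbb E\|R(\theta^k,\nabla f(\theta^k))\|\le\frac{68\,d^{3/8}}{K^{1/4}}\sqrt[4]{\sigma^2L\Delta}.
$$

For fixed $\lambda$, the condition $\lambda\epsilon_2\le L\sqrt d$ holds for all large $K$. Since $\alpha K$ grows like $\sqrt K$, the perturbation can be exponentially small in $\sqrt K$. Compared with the tuning of [1], the memory $1/\alpha$ is longer by $d^{1/4}$ and the learning rate is larger by $d^{1/8}$.

### 3.2 Unconstrained Case

We work in the unconstrained regime of [1], which includes $\lambda=0$:
$$
\eta\lambda K\le\tfrac12,\qquad\lambda\|\theta^1\|_\infty\le\tfrac12\ \text{ surely}.\tag{5}
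$$
Here Theorem 2(i) controls the momentum in $\ell_1$, while smoothness controls the second differences of its noiseless part in $\ell_2$. A discrete Gagliardo–Nirenberg inequality (cf. [20]) then controls the first differences in $\ell_{4/3}$.

**Lemma 4.** *Given reals $x_1,\dots,x_K$, put $v_1=w_1=0$, and $v_k=x_k-x_{k-1}$, $w_k=v_k-v_{k-1}$ for $k\ge2$. For every $t>0$,*
$$
\sum_k|v_k|^{4/3}\le32\sum_k\big(t|x_k|+t^{-2}w_k^2\big).
$$

**Theorem 5.** *Under the hypotheses of Theorem 2 and (5), for every $p\in[1,\infty]$,*
$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\theta^k)\|_p\le50M+320\,d^{2\kappa_p-3/4}\sqrt{\frac{ML\eta\sqrt d}{\alpha}} .
$$

**Corollary 6.** *Let Assumptions 1–4 and (3)–(5) hold, with $\beta_1=\beta_2$ and $\rho\ge6Ke^{-\alpha K}$. Then*
$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\theta^k)\|_p\le\frac{840\,d^{\kappa_p}}{K^{1/4}}\sqrt[4]{\sigma^2L\Delta}.
$$

## 4 Lower Bounds and the Gradient Norm Ratio

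In this section $d\ge4$ and $\bar\theta=0$. A *tuning* is any $(\eta,\beta_1,\beta_2,\lambda)$ satisfying (5). It may depend on $d,K,L,\Delta,\sigma$, and the two momenta may differ. An *instance* is a pair $(f,G)$ satisfying Assumptions 1–3 and 4(a).

**Theorem 7.** *Let $\rho=0$, let $1\le s\le d/2$ be an integer, and put*
$$
\epsilon=\min\Big\{\sqrt{sL\Delta},\ \sqrt d\,\max\big\{\epsilon_\star,\sqrt{L\Delta/K}\big\}\Big\}.
$$
*For every $K$ and every tuning there is an instance on which, with probability at least $1/2$, the following holds for all $k\le K$. The first $s$ coordinates of $\nabla f(\theta^k)$ equal $-c\epsilon/s$, and the others are at most $\epsilon/d$ in absolute value. In particular,*
$$
\|\nabla f(\theta^k)\|_1=\Theta(\epsilon),\qquad\|\nabla f(\theta^k)\|=\Theta(\epsilon/\sqrt s),\qquad r=\Theta(\sqrt s).
$$

So the $\ell_2$ rate $(\sqrt d/r)\,\epsilon_\star$, obtained by dividing the bound of [1] by the ratio, cannot be improved at any order of $r$. In the hard instance, $\Theta(d)$ small ratchets turn noise into increases of $f$. These increases pay for a steep descent in $s$ coordinates that lasts for the whole run.

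The pawls of these ratchets are steered by exponentially small signals. Lemma 1 shows that such fragility is unavoidable: once the initial state has a little entropy, the gain from noise is at most of order $\eta\sigma\sqrt{\alpha d}$ per step on average. The next theorem shows that the resulting rate is sharp.

**Theorem 8.** *Let $p\in[1,\infty]$, let (4) hold, and let $0\le\rho\le c/K$. For every tuning there is an instance with*
$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\theta^k)\|_p\ge c\,d^{\kappa_p}\epsilon_\star .
$$

**Corollary 9.** *Fix $d\ge4$, $p,L,\Delta,\sigma$. For all sufficiently large $K$, with absolute implied constants,*
$$
\inf_{\text{tunings}}\ \sup_{\text{instances}}\ \frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\theta^k)\|_p=
\begin{cases}\Theta(d^{1/2}\epsilon_\star),&\rho=0,\\[2pt]\Theta(d^{\kappa_p}\epsilon_\star),&\rho=K^{-2}.\end{cases}
$$

## 5 Conclusion

The dense gradients observed in [1] are not guaranteed by LION itself. Without them, its exact $\ell_2$ rate has dimension factor $d^{1/2}$ from the standard initial state and $d^{3/8}$ from a slightly random one.

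These are worst-case statements for large $K$, and they do not conflict with the measurements in [1]. The lower bounds cover constant hyperparameters satisfying (5). The improved upper bounds use $\beta_1=\beta_2$ and Assumption 4, and we have not determined whether either can be dropped.

## Appendix A. Proof of the Theorems

### A.1 Preliminary Bounds

In A.1–A.5 the standing conditions hold, $\beta=1-\alpha$ and $c^k=m^k$. Write $\nabla^k=\nabla f(\theta^k)$ and $u^k=\operatorname{sign}(m^k)+\lambda\theta^k$. As in [1], the update gives
$$
1-\lambda\|\theta^{k+1}\|_\infty\ge(1-\eta\lambda)(1-\lambda\|\theta^k\|_\infty).
$$
Hence all iterates are feasible and $\|u^k\|\le2\sqrt d$. Under (5) we also get $\lambda\|\theta^k\|_\infty\le3/4$ for $k\le K$.

Since $\|\nabla f(\bar\theta)\|^2\le2L\Delta$ and $\|\theta^1-\bar\theta\|\le\sqrt{\Delta/L}$,
$$
f(\theta^1)-\inf f\le3\Delta,\qquad\|\nabla^1\|\le3\sqrt{L\Delta}.\tag{6}
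$$

Define the noiseless momentum by $\mu^1=\nabla^1$ and $\mu^k=\beta\mu^{k-1}+\alpha\nabla^k$. Let $e^k=\nabla^k-\mu^k$. Then $e^1=0$ and $e^k=\beta(e^{k-1}+\nabla^k-\nabla^{k-1})$, where $\|\nabla^k-\nabla^{k-1}\|\le2L\eta\sqrt d$. For $k\ge2$ this gives
$$
\|e^k\|\le2L\eta\sqrt d\,\min\{k-1,1/\alpha\},\quad\|e^k-e^{k-1}\|\le4L\eta\sqrt d,\quad e^k=\tfrac\beta\alpha(\mu^k-\mu^{k-1}).\tag{7}
$$
Also,
$$
m^k-\mu^k=\beta^k\frac{\rho\sigma}{\sqrt d}\chi_2+\beta^{k-1}\xi^1+\alpha\sum_{j=2}^k\beta^{k-j}\xi^j .
$$
The weights of the $\xi^j$ sum to one. By orthogonality, the last term has second moment at most $\alpha\sigma^2$. Therefore
$$
\mathbb E\|m^k-\mu^k\|^2\le4\sigma^2,\qquad
\frac1K\sum_{k=1}^K\mathbb E\|m^k-\mu^k\|_1\le\sqrt d\Big(\frac{2\sigma}{\alpha K}+\sigma\sqrt\alpha\Big)\le2M.\tag{8}
$$

### A.2 Proof of Lemma 1

**Step 1: an entropy identity.** Let $X_k=(\theta^k,m^k)$. For $k\ge2$ and a fixed value of $\zeta^k$, the state $X_k$ is obtained from $X_{k-1}$ by applying
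$$
(\theta,m)\mapsto\big((1-\eta\lambda)\theta-\eta\operatorname{sign}(m),\,m\big)
\quad\text{and then}\quad
(\theta,m)\mapsto\big(\theta,\,\beta m+\alpha G(\theta,\zeta^k)\big).
$$
Both maps are measurable bijections. By Fubini's theorem they multiply Lebesgue measure by $(1-\eta\lambda)^d$ and $\beta^d$, respectively. No continuity is needed.

The state $X_1$ has a bounded density, and hence so does every $X_k$. Second moments are finite, so all the entropies $h(X_k)$ are finite. Since $\zeta^k$ is independent of $X_{k-1}$,
$$
I_k:=I(\zeta^k;X_k)=h(X_k)-h(X_k\mid\zeta^k)=h(X_k)-h(X_{k-1})+d\log\frac1{\beta(1-\eta\lambda)}.\tag{9}
$$
The last term is at most $3\alpha d$, because $\eta\lambda\le\alpha\le1/2$.

**Step 2: the endpoints.** Conditioning on $\zeta^1$ gives
$$
h(X_1)\ge d\log\Big(2\rho\sqrt{\tfrac\Delta{Ld}}\Big)+d\log\frac{2\beta\rho\sigma}{\sqrt d}.
$$
By (2), (7) and (8), we have $\|\theta^K-\bar\theta\|\le2K\sqrt{\Delta/L}$ and $\mathbb E\|m^K-\nabla^K\|^2\le4K^2\sigma^2$. The map $(\theta,m)\mapsto(\theta,m-\nabla f(\theta))$ preserves volume, and Gaussians maximize entropy at a given second moment. So
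$$
h(X_K)\le\frac d2\log\frac{8\pi eK^2\Delta}{Ld}+\frac d2\log\frac{8\pi eK^2\sigma^2}{d}.
$$
It follows that
$$
h(X_K)-h(X_1)\le d\log\frac{2\pi eK^2}{\beta\rho^2}\le2d\log\frac{6K}\rho\le2\alpha dK .
$$
Summing (9) gives $\sum_{k=2}^KI_k\le5\alpha dK$.

**Step 3: from information to correlation.** Fix $k\ge2$ and put $\varsigma=\operatorname{sign}(m^k)$. We claim that
$$
\mathbb E\langle\xi^k,\varsigma\rangle\le\sigma\sqrt{2I_k}.\tag{10}
$$

Under Assumption 4(a), let $D_i=\mathbb E[\varsigma_i\mid\theta^k,\zeta_i^k]-\mathbb E[\varsigma_i\mid\theta^k]$. The variable $\xi_i^k$ is a function of $(\theta^k,\zeta^k_i)$ and has mean zero given $\theta^k$. Hence $\mathbb E[\xi_i^k\varsigma_i]=\mathbb E[\xi_i^kD_i]$. Pinsker's inequality and data processing give
$$
\mathbb ED_i^2\le2I(\zeta_i^k;\varsigma_i\mid\theta^k)\le2I(\zeta_i^k;X_k).
$$
The $\zeta_i^k$ are independent, so $\sum_iI(\zeta_i^k;X_k)\le I_k$. The Cauchy–Schwarz inequality now gives (10).

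Under Assumption 4(b), apply the Donsker–Varadhan inequality to $t\langle\xi(\theta,\zeta),\operatorname{sign}(m)\rangle$, comparing the law of $(\zeta^k,X_k)$ with the product of its marginals. Since $\|\varsigma\|^2\le d$, we get $t\,\mathbb E\langle\xi^k,\varsigma\rangle\le I_k+t^2\sigma^2/2$ for all $t>0$. Optimizing over $t$ gives (10).

Averaging (10) and using concavity of the square root proves the lemma. ∎

### A.3 Proof of Theorem 2

Let $\Phi_k=\langle m^k,u^k\rangle=\|R(\theta^k,m^k)\|_1$. For $k\ge2$,
$$
\langle m^{k-1},u^k\rangle\le\|m^{k-1}\|_1+\lambda\langle m^{k-1},\theta^{k-1}-\eta u^{k-1}\rangle=(1-\eta\lambda)\Phi_{k-1}\le\Phi_{k-1}.
$$
Since $\alpha g^k=m^k-\beta m^{k-1}$, we obtain $\alpha\langle g^k,u^k\rangle\ge\Phi_k-\beta\Phi_{k-1}$. Summing over $k$,
$$
\sum_{k=1}^K\Phi_k\le\frac{\Phi_1}\alpha+\sum_{k=2}^K\langle\nabla^k,u^k\rangle+\sum_{k=2}^K\langle\xi^k,u^k\rangle .
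$$

We bound the three terms in turn. By (6) and (8), $\mathbb E\Phi_1\le2\sqrt d\,(3\sqrt{L\Delta}+2\sigma)$.

Smoothness gives $f(\theta^{k+1})\le f(\theta^k)-\eta\langle\nabla^k,u^k\rangle+2L\eta^2d$. Sum this over $1\le k\le K$, and use (6) for the initial gap and for the term $k=1$:
$$
\sum_{k=2}^K\langle\nabla^k,u^k\rangle\le\frac{3\Delta}\eta+2L\eta dK+6\sqrt{dL\Delta}.
$$

Finally, $\mathbb E\langle\xi^k,\theta^k\rangle=0$, so Lemma 1 bounds the third term. Together,
$$
\frac1K\sum_{k=1}^K\mathbb E\Phi_k\le\frac{3\Delta}{\eta K}+2L\eta d+\sigma\sqrt{10\alpha d}+\frac{\sqrt d\,(12\sqrt{L\Delta}+4\sigma)}{\alpha K}\le12M .
$$
This is (i). Each $R_i$ is $2$-Lipschitz in $v_i$, so
$$
\|R(\theta^k,\nabla^k)\|\le\Phi_k+2\|m^k-\mu^k\|_1+2\|e^k\| .
$$
Part (ii) follows from (i), (7) and (8). ∎

### A.4 Proof of Lemma 4

Indices with $|v_k|\le t^3$ contribute at most $t\sum|v_k|\le2t\sum|x_k|$. For any other index $k$, put $n_k=|v_k|^{1/3}/t>1$ and $J_k=[k-n_k,k]\cap\{1,\dots,K\}$. We claim that
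$$
n_k|v_k|^{4/3}\le10\sum_{j\in J_k}\big(t|x_j|+t^{-2}w_j^2\big).\tag{11}
$$

If $|v_j-v_k|\ge|v_k|/2$ for some $j\in J_k$, then Cauchy–Schwarz gives $\sum_{J_k}w_j^2\ge v_k^2/(4n_k)=t^2n_k|v_k|^{4/3}/4$.

Otherwise $1\notin J_k$, since $v_1=0$. Then $|J_k|\ge\max\{2,n_k\}$, and $x$ is monotone on $J_k$ with increments at least $|v_k|/2$ in size. Pairing the points of $J_k$ from the outside inwards,
$$
\sum_{J_k}|x_j|\ge\frac{|v_k|}2\Big\lfloor\frac{|J_k|^2}4\Big\rfloor\ge\frac{|v_k|n_k^2}{10}=\frac{n_k|v_k|^{4/3}}{10t}.
$$
This proves (11).

Now select disjoint intervals $J_k$ greedily, in order of decreasing $|v_k|$. For every $j$ with $|v_j|>t^3$, the interval $J_j$ meets a selected $J_k$ with $|v_k|\ge|v_j|$. Then $|j-k|\le n_k$, so each selected $k$ accounts for at most $3n_k$ indices. Summing (11) over the selected intervals finishes the proof. ∎

### A.5 Proof of Theorem 5

Under (5), $\|m^k\|_1\le4\Phi_k$. Theorem 2(i) and (8) give $\frac1K\sum_k\mathbb E\|\mu^k\|_1\le50M$.

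Apply Lemma 4 to $x_k=(\beta/\alpha)\mu_i^k$, for which $v_k=e_i^k$ by (7). Sum over $i$ and take expectations:
$$
\frac1K\sum_k\mathbb E\|e^k\|_{4/3}^{4/3}\le32\Big(t\,\frac{50M}\alpha+\frac{(4L\eta\sqrt d)^2}{t^2}\Big).
$$
Choose $t$ to make the two terms equal. Jensen's inequality then gives
$$
\frac1K\sum_k\mathbb E\|e^k\|_{4/3}\le320\sqrt{ML\eta\sqrt d/\alpha}.
$$
It remains to note that $\|\nabla^k\|_p\le\|\mu^k\|_1+d^{2\kappa_p-3/4}\|e^k\|_{4/3}$. ∎

### A.6 Proof of Corollaries 3 and 6

Write $\epsilon=\epsilon_p$ and $\kappa=\kappa_p$. Condition (4) says that $\epsilon\le\frac12\min\{\sigma,L\Delta/\sigma\}$, which implies $\epsilon\le\frac12\sqrt{L\Delta}$. From (3),
$$
\frac\Delta{\eta K}=\sigma\sqrt{\alpha d}=\epsilon,\qquad\alpha\le\frac1{4d},\qquad\frac{L\eta\sqrt d}\alpha=d^{3/2-4\kappa}\epsilon\le\epsilon,\qquad\alpha K\ge\frac{\sqrt d\,L\Delta}{\epsilon^2}.
$$
Each term of $M$ is therefore at most $\epsilon$, so $M\le4\epsilon$. The last two conditions in (2) also hold.

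The condition $\eta\lambda\le\alpha$ is equivalent to $\lambda\epsilon_2\le L\sqrt d$ in Corollary 3. In Corollary 6 it follows from (5) and $\alpha K\ge1$. Substituting in Theorems 2(ii) and 5 gives $68\epsilon$ and $840\epsilon$. ∎

### A.7 Tools for the Lower Bounds

We use two classical inequalities.

**Maximal ergodic inequality** [21]. If $Y_1,Y_2,\dots$ is stationary and nonnegative, then $\mathbb P(\sup_k\frac1k\sum_{j\le k}Y_j>t)\le\mathbb EY_1/t$ for $t>0$.

**Kusmin–Landau inequality** [22]. If the increments of a finite real sequence $(\varphi_j)$ are monotone and lie in $[\delta,2\pi-\delta]$, with $\delta>0$, then $|\sum_je^{\mathrm i\varphi_j}|\le\cot(\delta/4)\le4/\delta$.

Put $n=\lfloor d/4\rfloor\ge d/7$. Unrolling Algorithm 1 expresses $c^k$ as a convex combination:
$$
c^k=\beta_1\beta_2^{k-1}m^0+ag^k+\beta_1\alpha\sum_{j<k}\beta_2^{k-1-j}g^j .\tag{12}
$$

To make our objectives bounded below, define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{1,\max\{0,2+4t/\Delta\}\}$. Then $\psi\ge-3\Delta/8$. If $\|\nabla U\|^2\le L\Delta/8$ everywhere and $\nabla U$ is $L'$-Lipschitz, then $\nabla(\psi\circ U)$ is $(L/2+L')$-Lipschitz. It equals $\nabla U$ wherever $U\ge-\Delta/4$.

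Coordinates not named below do not affect $f$. Coordinates for which no noise is specified are noiseless.

### A.8 Proof of Theorem 7

Name the coordinates $x_1,\dots,x_s$ and $(y_i,w_i)_{i\le n}$. Let $c_1$ be sufficiently small, $\nu=c_1\epsilon/6300$ and $X=\frac1s\sum_ix_i$. Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$.

In each case below, $f=\psi\circ U$, where $U(0)=0$ and $U+\nu X$ depends only on $(y,w)$. As long as $U\ge-\Delta/4$, every $x_i$ has partial derivative $-\nu/s$. It then follows the sequence
$$
t_1=0,\qquad t_{k+1}=(1-\eta\lambda)t_k+\eta,
$$
whose increments lie in $[\eta/2,\eta]$ by (5). The main task is to keep $U(\theta^k)\ge-\Delta/4$.

**Case 1: $\eta\le\Delta/(\epsilon K)$.** Take $U=-\nu X$. Then $\|\nabla U\|^2=\nu^2/s\le L\Delta/8$, and $U(\theta^k)\ge-\nu\eta K\ge-\Delta/4$.

**Case 2: $\eta\ge\epsilon/(Ld)$.** Take $U=-\nu X+\frac\nu n\sum_i\phi(y_i)$, where
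$$
\phi(t)=-t+2\sum_{k<K}(t_{k+1}-t_k)\,S\Big(\frac{t-t_k}{t_{k+1}-t_k}\Big).
$$
Here $|\phi'|\le C$ and $|\phi''|\le C/\eta$. For small $c_1$, we get $\|\nabla U\|^2\le L\Delta/8$ and $\nabla U$ is $L/2$-Lipschitz. Since $\phi(t_k)=t_k$ and $\phi'(t_k)=-1$, induction gives $x_i^k=y_i^k=t_k$ and $U(\theta^k)=0$. The partial derivatives in $y_i$ have size $\nu/n\le\epsilon/d$.

**Case 3: $\Delta/(\epsilon K)<\eta<\epsilon/(Ld)$.** Now $\epsilon^2>dL\Delta/K$, which forces $\epsilon\le\sqrt d\,\epsilon_\star$. Put $N=\lceil\epsilon/(Ld\eta)\rceil$, $D=2N\eta$ and $W=450N$. Then
$$
\frac{2\epsilon}{Ld}\le D\le\frac{4\epsilon}{Ld},\qquad
N\frac{\epsilon^2}{d^2}\le\frac{2\epsilon^3}{Ld^3\eta}\le\frac{2\epsilon^4K}{Ld^3\Delta}\le\frac{2\sigma^2}d.\tag{13}
$$

*The objective.* Fix a smooth $54$-periodic $V:\mathbb R\to[0,1]$ with $V=0$ on $[0,26]$ and $V=1$ on $[27,53]$. Let $V_j=V$ for odd $j$ and $V_j=1-V$ for even $j$. Define
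$$
F(y,w)=\sum_{j\ge1}S(w-3j+1)V_j(y),\qquad
U=-\nu X+H\sum_{i\le n}F\Big(\frac{y_i}D,\frac{w_i}D\Big),\qquad H=\frac{c_1\epsilon D}d .
$$
We have $\partial_yF=V'(y)\sum_j(-1)^{j+1}S(w-3j+1)$, and the alternating sum lies in $[0,1]$. At most one term of $\partial_wF$ is nonzero at any point. So the gradient and Hessian of $F$ are bounded by an absolute constant $C_0$.

The partial derivatives of $U$ and $f$ in $y_i,w_i$ are thus at most $B=C_0c_1\epsilon/d$ in size. By (13) and $\epsilon^2\le sL\Delta$, a small $c_1$ makes $\nabla U$ Lipschitz with constant $L/2$ and ensures
$$
\|\nabla U\|^2\le\frac{L\Delta}8,\qquad B\le\frac\epsilon d,\qquad\nu\eta W\le\frac{Hn}4\le\frac\Delta{12}.\tag{14}
$$

From now on we measure $y_i$ and $w_i$ in units of $D$. By (5), $\lambda\|\theta^k\|_\infty\le\lambda\eta K\le1/2$. Every step therefore has length at most $3/(4N)$. A step with nonzero sign moves against that sign by at least $1/(4N)$.

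On the $w$-axis, call $(3j-1,3j)$ *zone $j$* and $(3j-2,3j-1]$ *gate $j$*. Gate $j$ is *open* at $y$ if $V_j=0$ on $[y-3,y+3]$, and *closed* otherwise.

*The oracle.* All Bernoulli variables below are independent. In coordinate $y_i$ the oracle returns
$$
-B+\frac{\zeta}{q}\big(\partial_{y_i}f+B\big),\qquad\zeta\sim\text{Bernoulli}(q),\quad q=\frac1{8W}.
$$
We call $\zeta=1$ a *kick*. The estimate is unbiased. Its variance is at most $32B^2W$, which is at most $\sigma^2/d$ by (13) for small $c_1$.

In coordinate $w_i$ the oracle returns $\partial_{w_i}f+v_i(\theta)(1-\zeta'/q')$, where $\zeta'\sim\text{Bernoulli}(q')$ and $q'=1/(4Kd)$. If $x_1=t_k$ with $k\le K$, set
$$
v_i(\theta)=\begin{cases}+\upsilon(2/a)^k,&w_i\text{ lies in a gate that is closed at }y_i,\\-\upsilon(2/a)^k,&\text{otherwise}.\end{cases}
$$
Elsewhere set $v_i=0$. Choose $\upsilon>0$ so small that this variance is also at most $\sigma^2/d$.

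*The good event.* Divide time into windows of $W$ steps. A given $y_i$ is kicked in a given window with probability at most $1/8$. By the maximal ergodic inequality, with probability at least $3/4$ the following holds for every $l$: at least $nl/2$ of the pairs (index $i$, one of the first $l$ windows) contain no kick. With probability at least $3/4$, all the variables $\zeta'$ up to time $K$ vanish. We work on the intersection of these two events.

We show by induction that $U(\theta^k)\ge-\Delta/4$ and $\partial_{w_i}U(\theta^k)=0$. Assume both at all earlier times, and drop the index $i$.

*(a) The motion of $w$.* At each earlier time $j$, the oracle returned $\pm\upsilon(2/a)^j$ in coordinate $w$. For $j\ge2$ we have $|m^{j-1}|\le\upsilon(2/a)^{j-1}<a|g^j|$, and $c^1=g^1$. So $c^j$ has the sign of $g^j$. Hence $w$ has moved backward when in a closed gate and forward otherwise. A backward step cannot reach the preceding zone, so $J=\lfloor w/3\rfloor$ never decreases.

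*(b) The derivative in $w$ vanishes.* This is clear outside the zones. If $w^k$ is in zone $j$, it entered from an open gate $j$ at most $4N$ steps ago. Since then $y$ has moved by at most $3$. So $V_j(y^k)=0$, and $\partial_wF=0$.

*(c) $J$ increases in every completed window without a kick.* In such a window, starting at time $j_0$, the oracle returns $-B$ in coordinate $y$. Thus
$$
c^j=-B+\beta_1\beta_2^{j-j_0}(m^{j_0-1}+B).
$$
This sequence is positive on a possibly empty initial segment, zero at most once, and negative afterwards. Among the first $433N$ steps there are therefore $216N$ consecutive steps with the same nonzero sign. During them $y$ covers a full period of $V$.

Suppose that $J$ stays constant. At some time in this run, $y$ is within distance $1$ of the center of an interval of length $26$ on which $V_{J+1}=0$. In the next $12N$ steps $y$ moves by at most $9$, so gate $J+1$ stays open. Then $w$ advances by at least $3$, a contradiction.

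*(d) The value of $U$.* Since $V_j+V_{j+1}=1$, we have $F\ge(J-1)/2$. With $l=\lfloor(k-1)/W\rfloor$, part (c) gives $\sum_iJ_i\ge nl/2$. By (14),
$$
U(\theta^k)\ge-\nu\eta W(l+1)+\frac{Hn}4(l-2)\ge-\frac{3Hn}4\ge-\frac\Delta4 .
$$
This completes the induction and the proof. ∎

### A.9 The Bias Lemma

**Lemma 10.** *Let $\tau>0$ and $b_0=c_0\tau(a+\sqrt\alpha+K^{-1/2})$. There is a centered distribution of variance at most $\tau^2$ with the following property. Let $\xi_i^k$, for $i\le n$ and $k\le K$, be independent draws from it. Let $C_i^k$ be the right side of (12) with $g^j=\xi_i^j$ and $m^0=\xi_i^1$. With probability at least $1/2$, simultaneously for all $k\le K$, at least nine tenths of the pairs $(i,j)$ with $j\le k$ satisfy $C_i^j\le-b_0$.*

*Proof.* Let $\delta=1/200$ and $\xi=\tau\sqrt q\,(\zeta/q-1)$, where $\zeta\sim\text{Bernoulli}(q)$. Extend the sequence $\zeta_i^k$ to all $k\in\mathbb Z$, and put $Z_i^k=\alpha\sum_{j\ge0}\beta_2^j\zeta_i^{k-1-j}$. This sequence is stationary, with mean $q$ and variance at most $\alpha q$. If $\zeta_i^1=\zeta_i^k=0$, then
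$$
C_i^k\le\tau\sqrt q\,(\beta_1Z_i^k/q-1).
$$
We consider three choices of $q$. In each we define *spoiled* indices $i$ and *bad* pairs $(i,k)$, and bound $C_i^k$ on the remaining pairs.

1. Let $q=\delta/K$. Call $i$ spoiled if $\zeta_i^k=1$ for some $1\le k\le K$. No pair is bad. The remaining pairs have $C_i^k=-\tau\sqrt{\delta/K}$.

2. Let $q=\delta^2\alpha$. Call $i$ spoiled if $\zeta_i^1=1$, and $(i,k)$ bad if $\zeta_i^k=1$ or $Z_i^k>q/2$. The first $\lceil\log(2/\delta)/\alpha\rceil$ terms of $Z_i^k$ all vanish except with probability at most $\delta$. The rest have total mean at most $q\delta/2$. By Markov's inequality, a pair is bad with probability at most $3\delta$. The remaining pairs have $C_i^k\le-\tau\delta\sqrt\alpha/2$.

3. If $a\ge2\sqrt\alpha/\delta$, let $q=\delta$. Call $i$ spoiled if $\zeta_i^1=1$, and $(i,k)$ bad if $\zeta_i^k=1$ or $Z_i^k>q(1+a/2)$. By Chebyshev's inequality, a pair is bad with probability at most $2\delta$. The remaining pairs have $C_i^k\le-\tau\sqrt\delta\,a/2$.

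When the third choice is unavailable, the second has margin at least $\tau\delta^2a/4$. So one of the choices has margin at least $b_0$, with $c_0=\delta^2/12$.

By Markov's inequality, the fraction of spoiled indices exceeds $1/20$ with probability at most $20\delta$. By the maximal ergodic inequality, the running fraction of bad pairs ever exceeds $1/20$ with probability at most $60\delta$. Finally, $80\delta<1/2$. ∎

### A.10 Proof of Theorem 8

Write $\epsilon=\epsilon_p$ and $\kappa=\kappa_p$. Condition (4) implies
$$
K\ge16,\qquad\sigma\sqrt{d/K}\le\epsilon\le\min\{\sigma,\sqrt{L\Delta}\},\qquad\sqrt{L\Delta}\le\sigma\sqrt K.\tag{15}
$$
Choose constants $c\ll c_2\ll c_1\ll c_0$, each sufficiently small in terms of the next. Take $b_0$ from Lemma 10 with $\tau=\sigma/\sqrt d$, and put
$$
P=\frac\Delta{\eta K}+\sigma\sqrt d\,\big(a+\sqrt\alpha+K^{-1/2}\big)=\frac\Delta{\eta K}+\frac{db_0}{c_0},
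$$
$$
\nu=c_1\min\{P,\epsilon\},\qquad b=\min\{b_0/2,\ 9\nu/n\}.
$$
Let $s=n$ if $P<\epsilon$ and $p<4/3$, and let $s=1$ otherwise.

**The instance.** Name the coordinates $(x_i,x_i')_{i\le s}$ and $(y_i,z_i)_{i\le n}$. Define
$$
U=-\frac\nu s\sum_i(x_i+x_i')-\frac\nu n\sum_iy_i+b\sum_iz_i,\qquad
\bar x=\frac{\sum_i(x_i-x_i')}{\sqrt{2s}},\qquad\bar y=\frac{\sum_iy_i}{\sqrt n}.
$$
If $P\ge\epsilon$, let $f=\psi\circ U$, and omit every term containing $A$ below. If $P<\epsilon$, let
$$
f=\psi\circ U+\frac A{\omega_0}\sin(\omega_0\bar x)\sin(\omega\bar y),
$$
where
$$
A=c_2\epsilon s^{1/2-1/p},\qquad\omega_0=\frac L{4A},\qquad T=\max\Big\{1,\frac{4A}{L\eta\sqrt n}\Big\},\qquad\omega=\frac1{T\eta\sqrt n}\le\omega_0 .
$$
We have $\|\nabla U\|^2\le84\nu^2\le L\Delta/64$ and $A\le c_2\epsilon$. The oscillating term has size at most $4A^2/L\le\Delta/2$ and Hessian norm at most $2A\omega_0=L/2$. So Assumption 1 holds.

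The oracle adds the noise of Lemma 10 to the coordinates $z_i$. We work on the event of that lemma.

**The trajectory.** We show by induction that $U(\theta^k)\ge-\Delta/4$ and that $c^k<0$ in all coordinates $x_i,x_i',y_i$. Assume both at all earlier times.

*The value of $U$.* For $j<k$, the $z_i$-coordinate of $c^j$ is at most $b+C_i^j+\rho\tau$. Since $\rho\tau<b_0/2$, it is negative whenever $C_i^j\le-b_0$. By linearity,
$$
U(\theta^k)=(1-\eta\lambda)^{k-1}U(\theta^1)-\eta\sum_{j<k}(1-\eta\lambda)^{k-1-j}\langle\nabla U,\operatorname{sign}(c^j)\rangle .
$$
The weights lie in $[1/2,1]$, and $|U(\theta^1)|\le\Delta/8$. At least nine tenths of the signs in the $z$-coordinates are negative, and $0.9\cdot\frac12-0.1=0.35$. Therefore
$$
U(\theta^k)\ge-\frac\Delta8-\eta(k-1)(3\nu-0.35\,bn).
$$
If $b=9\nu/n$, the last bracket is negative. If $b=b_0/2$, then $0.35\,bn\ge db_0/40$, and the bracket is at most $3c_1\Delta/(\eta K)$. In both cases $U(\theta^k)\ge-\Delta/4$.

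*The signs.* All of $x_i,x_i',y_i$ have so far followed $t\mapsto(1-\eta\lambda)t+\eta$. Hence $|\bar x^j|\le\rho\sqrt{\Delta/L}$ for $j\le k$. By (5), the phases $\varphi_j=\omega\bar y^j$ have monotone increments in $[1/(4T),3/(2T)]$. The partial derivatives at $\theta^j$ are
$$
-\frac\nu s\pm\frac A{\sqrt{2s}}\cos(\omega_0\bar x^j)\sin\varphi_j\quad\text{in }x_i,x_i',
\qquad
-\frac\nu n+\frac{A\omega}{\omega_0\sqrt n}\sin(\omega_0\bar x^j)\cos\varphi_j\quad\text{in }y_i .
$$
Each of $A|\sin\varphi_1|$, $A|\sin(\omega_0\bar x^j)|$ and $A|1-\cos(\omega_0\bar x^j)|$ is at most $\rho\sqrt{L\Delta}/4$. By (15), $\nu\ge c_1\sigma\sqrt{d/K}$, so
$$
\vartheta:=\rho\sqrt d\,(\sqrt{L\Delta}+\sigma)\le2\rho\sigma\sqrt{dK}\le\nu/4 .
$$
The Kusmin–Landau inequality and summation by parts give $|\sum_{j<k}\beta_2^{k-1-j}\sin\varphi_j|\le16T$. Inserting these bounds in (12), we get
$$
n\,c^k\le-\nu+\vartheta\quad\text{in }y_i,\qquad
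s\,c^k\le-\nu+\vartheta+A\sqrt s\,(a+16\alpha T)\quad\text{in }x_i,x_i' .
$$

It remains to bound the last term when $P<\epsilon$. In that case $\nu=c_1P$ and $\alpha\le\epsilon^2/(\sigma^2d)$. Since $A\sqrt s\le c_2\sigma\sqrt d$, we have $A\sqrt s\,(a+16\alpha)\le16c_2P$. The choice of $s$ gives $s^{3/2-2/p}\le\sqrt7\,d^{3/2-4\kappa}$, so
$$
16\alpha A\sqrt s\cdot\frac{4A}{L\eta\sqrt n}
=\frac{64c_2^2\,\alpha\epsilon^2s^{3/2-2/p}}{L\eta\sqrt n}
\le\frac{448c_2^2\,\epsilon^4}{d^{4\kappa}\sigma^2L\eta}
=448c_2^2\,\frac\Delta{\eta K}\le448c_2^2P .
$$
Thus $A\sqrt s\,(a+16\alpha T)\le\nu/2$. This completes the induction.

**The gradient norm.** If $P\ge\epsilon$, then $\|\nabla f(\theta^k)\|_p\ge\nu=c_1\epsilon$ for every $k$.

Suppose that $P<\epsilon$. By (15), $A\ge c_2\sigma/\sqrt K$, so $\omega_0|\bar x^k|\le\rho K/(4c_2)\le1$. In each pair $(x_i,x_i')$, one partial derivative therefore has size at least $A|\sin\varphi_k|/(2\sqrt{2s})$. Hence
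$$
\|\nabla f(\theta^k)\|_p\ge\tfrac13c_2\epsilon\sin^2\varphi_k .
$$
From $\Delta/(\eta K)<\epsilon$ we get $T\le\max\{1,4c_2K\}\le K/16$. The Kusmin–Landau inequality, applied to $2\varphi_k$, gives
$$
\frac1K\sum_{k=1}^K\sin^2\varphi_k\ge\frac12-\frac{4T}K\ge\frac14 .
$$
The event of Lemma 10 has probability at least $1/2$, which proves the theorem. ∎

### A.11 Proof of Corollary 9

Let $\rho=0$. The lower bound is Theorem 7 with $s=1$. For the upper bound, Corollary 6 of [1] states that, under Assumptions 1–3 and (5), the tuning (3) with $p=1$ and $\beta_1=\beta_2$ gives
$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\theta^k)\|_1\le60\sqrt d\,\epsilon_\star
$$
whenever $K\ge\max\{L\Delta/\sigma^2,\sigma^6/(L\Delta)^3\}$. The $\ell_1$ norm dominates every $\ell_p$ norm.

Let $\rho=K^{-2}$. With $\alpha$ as in (3), we have $6Ke^{-\alpha K}\le\rho\le c/K$ for all large $K$. Apply our Corollary 6 with $\lambda=0$, and Theorem 8. ∎
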